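# Random Job Shop Landscapes Have Only Shallow Barriers at Every Fixed Ratio of Jobs to Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search landscape of the job shop scheduling problem (JSP) when the number of jobs $N$ and the number of machines $M$ grow in proportion. Routes are uniformly random, and durations are drawn independently from a fixed distribution that is bounded above and away from zero. We prove that for every $\epsilon>0$, with high probability, *any* two schedules are joined by a sequence of adjacent swaps along which the makespan never exceeds $1+\epsilon$ times the larger of their two makespans. In this sense the landscape is a single valley at every fixed ratio $N/M$, including the square case. We also prove that a random schedule can be made $(1+\epsilon)$-optimal by reversing at most $M^{2+\epsilon}$ of its $\Theta(M^3)$ disjunctive edges, and that no fixed ratio has an asymptotically larger relative gap between the optimum and the standard lower bound than $N/M=1$. The results are asymptotic and do not bound the running time of local search.

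## 1. Introduction

### 1.1 Motivations

Successful JSP heuristics move between schedules by small changes and tolerate only modest increases in makespan. Their design rests on the belief that the landscape is a "big valley". If good schedules were separated by high ridges, a search that entered the wrong basin would have to give up much of its progress to get out.

Streeter and Smith (2006) asked how far this picture holds for random instances, and how the answer depends on $N/M$. Their theorems cover two extremes, in which one of $N$ and $M$ is fixed and the other tends to infinity. In both, a simple priority rule is optimal with high probability. For the intermediate ratios, where instances are hard, they ran experiments. These suggested one rough valley at $N/M=1$ and many valleys for $N/M\ge 3$.

We analyze the intermediate ratios. We have no formula for the optimal makespan there and no description of the optimal schedules. Our approach needs neither. It extracts from a given schedule a way of processing *fresh* random jobs equally fast, and uses it to build a path through the landscape.

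### 1.2 Contributions

Suppose that $N/M$ stays between two positive constants and that durations lie in a fixed interval $[1,P]$. For every fixed $\epsilon>0$, the following hold with high probability.

- **All barriers are shallow** (Theorem 1). Any two schedules of makespan at most $T$ are joined by adjacent swaps through schedules of makespan at most $(1+\epsilon)T$. This holds for all pairs at once. In particular, it applies to an arbitrary local optimum and an exact global optimum.
- **A random schedule is close to a near-optimal one** (Theorem 2). Reversing at most $M^{2+\epsilon}$ disjunctive edges makes it $(1+\epsilon)$-optimal.
- **The gap to the lower bound peaks at square instances** (Theorem 3), in a non-strict sense and up to a factor $1+\epsilon$.

## 2. Related Work

### 2.1 The Big Valley

Boese, Kahng, and Muddu (1994) introduced the big valley as an empirical picture. Mattfeld, Bierwirth, and Kopfer (1999) and Watson, Whitley, and Howe (2005) studied JSP landscapes experimentally, and Nowicki and Smutnicki (2005) built the picture into their algorithm.

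The closest work is that of Streeter and Smith (2006), who formalize a valley by two properties: small improving moves exist, and global optima are clustered. We study a different property, the height of the ridges. Our Theorem 2 is an approximate counterpart, for proportional growth, of their Lemmas 3 and 4.

### 2.2 Barrier Heights

Van Laarhoven, Aarts, and Lenstra (1992) proved that swaps lead from any schedule to an optimal one. Their argument does not control the makespan on the way. The climb needed to leave a local optimum governs the convergence of simulated annealing (Hajek, 1988), and it appears as a parameter in analyses of annealing for shop problems (Steinhöfel, Albrecht, & Wong, 2000). We know of no earlier proof that it is small for random job shops at a fixed ratio. In several random constraint satisfaction problems the opposite holds, with clusters of solutions separated by barriers of linear height (Achlioptas & Coja-Oghlan, 2008).

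### 2.3 Sources of the Techniques

We use the routing theorem of Leighton, Maggs, and Rao (1994) and their idea of random initial delays. Following a coarse plan in short periods is familiar from fluid scheduling (Bertsimas & Gamarnik, 1999). Lemma 2 is the standard energy increment argument. Counting coarse skeletons, as in Proposition 1, is standard in first-passage percolation (Kesten, 1986), and Lemma 3 adapts the counting used for greedy lattice animals (Cox, Gandolfi, Griffin, & Kesten, 1993).

## 3. The Job Shop Scheduling Problem

### 3.1 Problem Definition

An instance $I$ has $N$ jobs and $M$ machines. Each job is a sequence of $M$ operations, one on each machine, and each operation has a duration. A *segment* is a run of consecutive operations of one job.

**Definition (timetable, schedule).** Nonnegative start times *respect the jobs* if each operation ends by the time the next one in its job starts. They form a *timetable* if, in addition, no two operations overlap on a machine. The *length* or *makespan* $\ell(S)$ of a timetable is its last completion time. A *schedule* is a timetable for $I$ in which every operation starts as early as the orders on the machines allow.

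We also use timetables for subsets of the operations. A timetable for $I$ *induces* the schedule with the same machine orders, whose length is no greater. The optimal makespan is $\ell_{\min}(I)$.

**Definition (distance, swap).** A *disjunctive edge* is a pair of operations on the same machine. The distance $\|S-S'\|$ is the number of such pairs that $S$ and $S'$ order differently. A *swap* is a move between two schedules at distance 1.

### 3.2 Random Schedules and Instances

Fix $A\ge1$ and a distribution $G$ on $[1,P]$ with mean $\mu$. Throughout, $M\to\infty$ with $M/A\le N\le AM$, and *whp* means with probability tending to 1.

**Definition (random instance).** The routes are independent uniform permutations of the machines. The durations are drawn from $G$, independently of one another and of the routes.

This includes unit durations and the distribution of Taillard (1993).

**Definition (random schedule).** Independently of $I$, list all operations in a uniformly random order consistent with the jobs. Each machine processes its operations in list order.

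**Definition (random block).** A *profile* is a vector $d$ of at most $2N$ nonnegative integers. Its *random block* has one job, called a *row*, for each entry. Row $k$ has $d_k$ operations, with independent uniform machines and independent durations from $G$.

Unlike a job of $I$, a row may repeat a machine.

### 3.3 Standard Estimates

Constants in $O(\cdot)$ depend only on $A$ and $P$. The notations $O_*(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. We always take $M$ sufficiently large. We write $L=\lfloor M^\gamma\rfloor$, where $\gamma\in(0,1/20]$ is a constant to be chosen.

Leighton, Maggs, and Rao (1994) proved the following. *If all durations are 1, no job repeats a machine, and no job or machine has more than $D$ operations, then there is a timetable of length $O(D)$.* Scaling time by $P$ extends this to our durations. We call such a timetable a *flush*.

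We also use the inequality of McDiarmid (1989). If a function of $n$ independent variables changes by at most 1 when one variable changes, then it deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/n}$.

By the Hoeffding and Bernstein inequalities, $I$ has the following properties whp.

- **(F1)** Every segment of $z$ operations has total duration within $M^{2/3}$ of $\mu z$.
- **(F2)** For every machine and every interval of $z$ route positions, the operations on that machine at those positions have total duration at most $w+\sqrt w\log M+\log^2M$, where $w=\mu zN/M$.

For a random block with rows of length at most $3L$, each of the following holds with probability $1-O(M^{-3})$.

- **(F3)** In each row, at most four operations repeat an earlier machine of that row. Flushes can therefore be used, after cutting each segment into five pieces.
- **(F4)** For fixed $\delta>0$, adding at most $\delta L$ to each entry of the profile increases the optimal length by $O(\delta L)$.

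Indeed, (F3) fails with probability at most $2N(9L^2/M)^5$. For (F4), flush the added operations, of which each machine receives at most $4A\delta L$ by Chernoff's bound.

## 4. Barriers Between Schedules

### 4.1 Formalization

**Definition (barrier).** For schedules $S$ and $S'$, $\operatorname{bar}(S,S')$ is the least $T$ such that some sequence of swaps leads from $S$ to $S'$ through schedules of makespan at most $T$. For timetables, it refers to the induced schedules.

We first show that it suffices to move all start times a little at a time.

**Lemma 1.** *If the start times in two timetables $S,S'$ for $I$ differ by at most $D$, then $\operatorname{bar}(S,S')\le \ell(S')+D+2P$.*

*Proof.* List the operations $o_1,o_2,\ldots$ by start time in $S$. Let $O_j$ consist of $o_1,\ldots,o_j$ followed by the other operations in their $S'$ order. We pass from $O_j$ to $O_{j+1}$ by moving $o=o_{j+1}$ toward the front, one place at a time. It passes no operation of its own job, so each move is a swap or leaves the schedule unchanged.

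Consider an intermediate list, and leave out $o$ for the moment. Run $o_1,\ldots,o_j$ at their $S$ times and the others at their $S'$ times plus $D+P$. The first part ends by $S(o)+P$, and the second starts no earlier. The length is at most $\ell(S')+D+P$.

Every job or machine successor of $o$ lies in the second part. Every predecessor either lies in the first part or precedes $o$ on its machine in $S'$. So there is a time $t$ by which all predecessors have ended and before which no successor starts. Insert $o$ at $t$, and delay by $P$ every other operation that starts at or after $t$. ∎

For a timetable $S$, let $x_k(t)$ be the number of operations of job $k$ completed by time $t$. The *slope* of $x_k$ on an interval is its increase divided by the length of the interval. On intervals with integer endpoints, slopes lie in $[0,1]$. The next lemma finds a scale on which most jobs move at nearly constant speed.

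**Lemma 2.** *Let $K\ge2$ and $u\ge 1$ be integers, let $\theta>0$, and put $\nu=\lceil\theta^{-2}\rceil$. Consider an integer interval whose length is a multiple of $uK^\nu$. For some $h=uK^j$ with $0\le j<\nu$, the following holds when the interval is divided into parts of length $h$ and into parts of length $Kh$. On average over jobs $k$ and parts of length $h$, the slope of $x_k$ differs by at most $\theta$ in absolute value from its slope on the enclosing part of length $Kh$.*

*Proof.* Let $e_j\in[0,1]$ be the mean squared slope at scale $uK^j$. Then $e_j-e_{j+1}$ is the mean squared difference in question. It is at most $1/\nu$ for some $j<\nu$. Apply the Cauchy–Schwarz inequality. ∎

### 4.2 Rebuilding a Timetable

We need three propositions, which are proved in Appendix A.

**Definition (good profile).** A profile with $N$ entries is *$\delta$-good* if its random block has a timetable of length at most $(1+\delta)L$ with probability at least $1-M^{-2}$.

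Goodness does not depend on $I$. The first proposition says that speeds achieved on $I$ can also be achieved on fresh jobs, and can be averaged within large groups.

**Proposition 1.** *For every $\delta>0$ there is $\beta\in(0,1/2)$ such that, for all fixed $\eta>0$ and $\gamma\in(0,1/20]$, the following holds whp. Take any timetable for $I$, any integer interval of length at least $\eta M$, and any disjoint groups of at least $\eta N$ jobs each. Let $v_k$ be the mean slope on the interval of the jobs in $k$'s group, with $v_k=0$ if $k$ is in no group. Then the profile $\lceil(v_k+\beta)L\rceil$ is $\delta$-good.*

The second says that a few jobs can be placed wherever we like.

**Proposition 2.** *For all $\delta\in(0,1)$ and $C\ge1$ there is $\kappa>0$ such that the following holds whp. Let $\sigma$ be any assignment of start times in $[0,CM]$ that respects the jobs and becomes a timetable when some set of at most $\kappa M$ jobs is deleted. Then $I$ has a timetable whose start times are all within $O(\delta M)$ of $\sigma$.*

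The third turns a coarse plan into a timetable.

**Definition (plan).** A *trajectory* is a map $a:\{1,\ldots,M\}\to[0,CM)$ with $a(i+1)-a(i)\ge\mu/(1+\delta)$. A *plan* assigns a trajectory to each job. *Segment $r$* of a job consists of its operations planned in $[(r-1)L,rL)$. The indices $r$ are divided into $\lceil CM/(RL)\rceil$ *frames* of $R$ consecutive values.

We impose two conditions on a plan.

- **(P1)** For each $r$, the segments with index $r$ put total duration at most $(1+\delta)L$ on each machine.
- **(P2)** For all but a $\delta$ fraction of the frames there is a $\delta$-good profile $d$ such that, except for at most $\kappa M$ jobs, every segment of job $k$ in the frame has at most $d_k$ operations.

**Proposition 3.** *For all $\delta\in(0,1/10)$ and $C\ge1$ there is $\kappa>0$ such that for every $b$ there are $R$ and $\gamma$ with the following property. Let $\mathcal T$ be a set of at most $M^b$ trajectories, fixed before $I$ is drawn. Whp, for every plan that uses trajectories from $\mathcal T$ and satisfies (P1) and (P2), $I$ has a timetable in which each operation starts within $O(\delta CM)$ of its planned time.*

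The plan may be chosen after seeing $I$. This is essential, because ours will be derived from an arbitrary schedule.

### 4.3 Analysis

We deform a given schedule until all jobs advance in lockstep. Interpolating all trajectories at once is unsafe, because many jobs might then reach one machine together. Instead we switch the jobs, in small random batches, from their own trajectories to the average trajectory. The expected load on each machine then changes linearly, and Proposition 1 shows that the speeds remain achievable.

**Theorem 1.** *Let $I$ be a random instance as in §3.2, and fix $\epsilon>0$. Whp, all schedules $S,S'$ for $I$ satisfy*
$$\operatorname{bar}(S,S')\le(1+\epsilon)\max\{\ell(S),\ell(S')\}.$$

*Proof.* **Step 1: long schedules.** There is a constant $c_0\ge1$ such that any subset of the operations can be flushed in time $c_0M$. Put $H=\lceil4/\epsilon\rceil$. If $\ell(S)>Hc_0M$, divide $[0,\ell(S)]$ into $H$ equal intervals, and flush within each interval the operations that start there. By Lemma 1, the barrier to this timetable is at most $(1+1/H)\ell(S)+2P$. Its induced schedule has makespan at most $Hc_0M$.

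We may therefore assume that $T=\max\{\ell(S),\ell(S')\}$ satisfies $M\le T\le CM/3$, where $C=3Hc_0$.

**Step 2: parameters.** Choose $\delta$ so small that the $O(\delta CM)$ errors below are at most $\min(\epsilon,1)M$. Take $\beta$ from Proposition 1, and take $\kappa$ small enough for Propositions 2 and 3. Put
$$p=\lceil10/\delta\rceil,\qquad q=\lceil2A/\kappa\rceil,\qquad K=p^2,\qquad \theta=\frac{\delta\beta\kappa}{20A},\qquad \nu=\lceil\theta^{-2}\rceil .$$
Each trajectory used below is determined by a bounded number of integers of size $O_*(M)$, the bound depending only on these parameters. All of them therefore lie in a fixed set $\mathcal T$ of size at most $M^b$. Take $R$ and $\gamma$ from Proposition 3, and put $\eta=\min\{K^{-\nu},1/(2q),\beta\kappa/(8A)\}$. From now on, fix an instance satisfying (F1), (F2) and the three propositions.

**Step 3: the plans.** Round $T$ up to a multiple $T'$ of $K^\nu$. Apply Lemma 2 to $S$ on $[0,T']$ with $u=T'/K^\nu$, obtaining $h\ge\eta M$. Put $\Delta=ph$ and $\Lambda=p^2h$, and call the parts of length $\Lambda$ *stages*.

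Define $a_k$ by spreading the operations of job $k$ evenly within each part of length $h$. That is, if $x_k$ increases by $n$ on $(t,t+h]$, give those $n$ operations the times $t+h/n,\ldots,t+h$. Define $\bar a$ in the same way from $\lfloor N^{-1}\sum_kx_k\rfloor$, using stages, and let $\hat v$ be the largest slope of this function on a stage. Finally, let $a^*(i)=iT'/M$.

The work completed during a stage is at most $\Lambda+P$ for each job and for each machine. So (F1) gives
$$\mu\hat v\le1+o(1),\qquad \mu\hat vN/M\le1+o(1).\tag{4.1}$$
The gaps of $\bar a$ and $a^*$ are at least $1/\hat v$. By (F1), the gaps of $a_k$ are at least $\mu-o(1)$. All these maps are therefore trajectories.

Give each job an independent uniform *batch* in $\{1,\ldots,q\}$ and an independent uniform *shift* $s_k\in\{0,\ldots,\Delta-1\}$. Define two families of plans.

- In $\Pi_j$, for $0\le j\le q$, job $k$ follows $\bar a+s_k$ if its batch is at most $j$, and $a_k+s_k$ otherwise. Jobs of the first kind are *switched*.
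- In $\Pi'_j$, for $0\le j\le p$, every job follows $(1-j/p)\bar a+(j/p)a^*$.

By Hoeffding's inequality, with probability $1-o(1)$ each batch has between $N/(2q)$ and $\kappa M$ jobs, and its mean slope on each stage is within $o(1)$ of the mean over all jobs.

**Step 4: condition (P1).** For $\Pi'_j$, the segments with a given index occupy the same interval of at most $\hat vL+1$ positions in every job. So (P1) follows from (F2) and (4.1).

For $\Pi_j$, fix a machine and an interval $[t,t+L)$. An operation can be shifted into this interval only if its unshifted time lies in $(t-\Delta,t+L)$, and then with probability at most $L/\Delta$.

Under the trajectories $a_k$, the machine's work in that window is at most $\Delta+L+2h+P$, because planned times are within $h$ of completion times in $S$. Under $\bar a$ it is at most $\Delta+o(M)$, by (F2) and (4.1). The expected load in $[t,t+L)$ is thus at most $(1+\delta/2)L$. Jobs contribute independently and at most $P$ each. Chernoff's bound and a union bound give (P1) with probability $1-o(1)$.

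Fix batches and shifts with all the properties obtained so far.

**Step 5: condition (P2).** For $\Pi'_j$, apply Proposition 1 to a stage attaining $\hat v$, with all jobs in one group. The resulting profile serves every frame.

For $\Pi_j$, consider one stage, and let $w_k$ be the slope of $x_k$ on it. The switched jobs, if any, form one group. Group the others by the value of $\lfloor3w_k/\beta\rfloor$, discarding groups of fewer than $\eta N$ jobs. At most $4\eta N/\beta\le\kappa M/2$ jobs are discarded. Let $d$ be the good profile given by Proposition 1.

Call a part of length $h$ *fast* for job $k$ if its slope exceeds $w_k+\beta/3$. Take a frame inside the stage and more than $\Delta$ after its start. The segments of switched jobs fit within $d$. So do those of any other grouped job $k$, unless the frame, moved back by $s_k$, meets a part that is fast for $k$.

By Lemma 2, at most a $3\theta/\beta$ fraction of all job–part pairs are fast. So at most $4\theta NT'/(\beta RL)$ job–frame pairs are affected. Hence at most $\frac25\delta T'/(RL)$ frames have more than $\kappa M/2$ affected jobs. At most $\frac14\delta T'/(RL)$ frames meet one of the intervals $[i\Lambda,i\Lambda+\Delta]$ with $0\le i\le T'/\Lambda$. Frames after $T'+\Delta$ are empty. This proves (P2).

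**Step 6: the path.** Proposition 3 gives timetables $S_j$ and $S'_j$ that follow $\Pi_j$ and $\Pi'_j$. Each has length at most $T+O(\delta CM)\le CM$.

Call two timetables *near* if their start times differ by $O(\delta CM)$. Then $S$ is near $S_0$, $S_q$ is near $S'_0$, and $S'_j$ is near $S'_{j+1}$.

To pass from $S_j$ to $S_{j+1}$, let $i=0,\ldots,p$ and give the jobs of batch $j+1$ the start times $(1-i/p)S_j+(i/p)S_{j+1}$. Keep the $S_j$ times for all other jobs. These assignments respect the jobs, so Proposition 2 turns them into timetables. Consecutive ones are near, the first is near $S_j$, and the last is near $S_{j+1}$.

We now have a chain of near timetables from $S$ to one in which every job follows $a^*$ to within $O(\delta CM)$. The same construction applies to $S'$, with the same $a^*$, so the two chains end at near timetables. Applying Lemma 1 to each link gives $\operatorname{bar}(S,S')\le T+O(\delta CM)\le(1+\epsilon)T$. ∎

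Record-to-record travel (Dueck, 1993) accepts any move that stays close to the best value found so far. Consider the version that proposes a uniformly random swap and accepts it if the new makespan is at most $1+\epsilon$ times the record.

**Corollary 1.** *Fix $\epsilon>0$. Whp, $I$ is such that this search reaches a global optimum with probability 1 from every starting schedule.*

*Proof.* Suppose the current record was set at a suboptimal schedule $S$. Until the record changes, the search is an irreducible finite Markov chain on the component of $S$ among schedules of makespan at most $(1+\epsilon)\ell(S)$. By Theorem 1 this component contains an optimum, so the record eventually improves. It can improve only finitely often. ∎

### 4.4 Discussion

Theorem 1 is compatible with the widely dispersed optima that Streeter and Smith (2006) observed at $N/M=3$. It says that, at any fixed ratio, the ridges between such optima become negligible relative to the makespan as instances grow.

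## 5. Distance from a Random Schedule to a Near-Optimal One

Applied to an optimal schedule, Proposition 1 shows that little is lost by solving short pieces of the instance separately.

**Theorem 2.** *Let $I$ be a random instance as in §3.2, let $S$ be a random schedule, and fix $\epsilon>0$. Whp there is a schedule $\hat S$ with $\ell(\hat S)\le(1+\epsilon)\ell_{\min}(I)$ and $\|S-\hat S\|\le M^{2+\epsilon}$.*

*Proof.* Put $\delta=\epsilon/2$ and $\gamma=\min\{\epsilon/2,1/20\}$. Let $z\le2L$ be the largest integer for which the constant profile $z$ is $\delta$-good. Put $z'=\lceil z-\beta L/2\rceil$. Neither number depends on $I$. Proposition 1, applied to an optimal schedule with all jobs in one group, gives whp
$$z'\ge \frac{ML}{\lceil\ell_{\min}(I)\rceil}+\frac{\beta L}2.\tag{5.1}$$

Consider a fixed family of segments from at most $N$ distinct jobs, each with at most $z-4$ operations. We can generate it from a random block with constant profile $z$ by skipping repeated machines. By (F3), it has a timetable of length at most $(1+\delta)L$ with probability at least $1-2M^{-2}$.

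Cut the list defining $S$ into consecutive pieces of $z'N$ operations, the last possibly shorter. The number of operations of a job in a piece is hypergeometric with mean at most $z'$. Whp all these numbers are at most $z-4$. The list is independent of $I$, so whp every piece has a timetable of length at most $(1+\delta)L$.

Concatenate these timetables, and let $\hat S$ be the induced schedule. By (5.1),
$$\ell(\hat S)\le(1+\delta)L\lceil M/z'\rceil\le(1+\epsilon)\ell_{\min}(I).$$
Only edges within a piece can be reversed. By Chernoff's bound, whp each machine has $O(L)$ operations in each piece. Hence $\|S-\hat S\|=O(NML)$. ∎

## 6. Optimal Makespan as a Function of $N/M$

The standard lower bound on the makespan is the larger of the longest job and the heaviest machine workload. Whp it equals $(1+o(1))\mu\max\{N,M\}$. Let $\operatorname{gap}(I)$ be $\ell_{\min}(I)$ divided by this bound.

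**Theorem 3.** *Let $I$ and $I'$ be independent random instances as in §3.2, with $M$ machines and with $N$ and $N'$ jobs respectively. For fixed $\epsilon>0$, whp*
$$\ell_{\min}(I')\le(1+\epsilon)\max\{1,N'/N\}\,\ell_{\min}(I).$$
*In particular, if $I$ is square, then whp $\operatorname{gap}(I')\le(1+\epsilon)\operatorname{gap}(I)$.*

*Proof.* Take $\delta$, $L$ and $z'$ from the proof of Theorem 2, for $N$ jobs. Process $I'$ in pieces, each of which advances $\min\{N,N'\}$ jobs by up to $z'$ operations. Choose the jobs cyclically. This requires at most $\max\{1,N'/N\}\lceil M/z'\rceil+1$ pieces. Whp each has a timetable of length at most $(1+\delta)L$. Now apply (5.1). The last claim follows by using a smaller $\epsilon$ and dividing by the lower bounds. ∎

Taking $N'=N$ shows that the optimal makespan is concentrated. The statement about gaps agrees with the peak that Streeter and Smith (2006, Figure 9) observed.

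## 7. Limitations and Extensions

Theorem 1 allows a small climb. It does not give strictly improving paths, and it does not show that global optima are clustered. We therefore do not establish a big valley in the exact sense of Streeter and Smith. Whether all near-optimal schedules of a square instance are close to one another remains open.

Our paths use arbitrary feasible swaps, including swaps off the critical path, and we give no efficient way to find them. A search may take very long to locate a low pass. The proofs also require very large $M$, so they give no numerical bounds for benchmark instances.

Finally, the symmetry among machines is used throughout. Workflow instances and durations arbitrarily close to zero would need further arguments.

## 8. Conclusions

### 8.1 Summary of Theoretical Results

Table 1 lists what holds whp, for each fixed $\epsilon>0$, under the assumptions of §3.2.

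*Table 1. Random JSP instances at a fixed ratio.*

| Attribute | Upper bound |
|---|---|
| Barrier between any two schedules, relative to the larger makespan | $1+\epsilon$ (Theorem 1) |
| Distance from a random schedule to a $(1+\epsilon)$-optimal one | $M^{2+\epsilon}$ (Theorem 2) |
| Gap, relative to the gap of a square instance | $1+\epsilon$ (Theorem 3) |

### 8.2 Implications for JSP Heuristics

On large random instances, a search with a small fixed relative tolerance is never cut off from the optimum. Solving suitably sized short windows optimally also loses only a vanishing fraction of the makespan. These facts suggest looking for the difficulty of square instances within short windows, and in the time needed to find a good route through the landscape.

## Appendix A: Additional Proofs

### A.1 Proof of Proposition 1

We obtain length $(1+O(\beta))L$, so $\beta$ can be taken to be a small multiple of $\delta$. Put
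$$j_0=\lceil20/\gamma\rceil,\qquad q=\lceil j_0/\beta\rceil,\qquad \zeta=\min\{\beta/(q+1),\ \beta/(2eA)\}.$$

A *round* of length $h$ consists of a random profile $d\in\{0,\ldots,h\}^N$, a random block with that profile, and a set of *rejected* rows. The rejected set is chosen uniformly among the smallest sets whose deletion leaves a timetable of length at most $h$. We first construct a round with $M^{\gamma/2}\le h=O_*(M^{\gamma/2})$ such that
$$\mathbb E d_k\ge(v_k-\zeta)h,\qquad \mathbb P[k\text{ rejected}]\le\zeta,\qquad \mathbb P[\text{more than }\zeta N\text{ rejected}]\le e^{-\Omega(M)}.\tag{A.1}$$

**A skeleton of the timetable.** Let $\xi>0$ be small, with $1/\xi$ an integer. Choose $K\ge2$ with $\log(K/\xi+1)\le\xi^2K$. Put
$$\theta=\xi^2/K,\qquad \nu=\lceil\theta^{-2}\rceil,\qquad u=\lceil M^{\gamma/2}\rceil/\xi,\qquad Q=K\lceil\log^2M\rceil.$$
Shorten the given interval to a multiple of $uK^\nu\lceil\log^2M\rceil$, which changes slopes by $o(1)$. Take $h$ from Lemma 2. Let $t_0,t_1,\ldots$ be the endpoints of the parts of length $h$, and put $w=\xi h$.

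When $K$ divides $r$, let $y_k(r)$ be $x_k(t_r)$ rounded down to a multiple of $w$. Interpolate linearly for other $r$. Let segment $(k,r)$ consist of the operations of job $k$ at positions in
$$\bigl(y_k(r-1)+3w,\ y_k(r)-3w\bigr],$$
and let $d^r_k\le h$ be its length. The average of $d_k^r/h$ over $r$ is at least the slope of $x_k$ on the given interval minus $7\xi$.

Consider one job on one part of length $Kh$. Suppose the $K$ slope differences of Lemma 2 sum to at most $\xi$. Then $|x_k(t_r)-y_k(r)|\le2w$ throughout this part, so the timetable runs each of its segments $(k,r)$ within $[t_{r-1},t_r]$. By Markov's inequality, the supposition fails for at most a $\xi$ fraction of these job–part pairs.

Let $U_r$ be the least number of segments with index $r$ whose deletion leaves a timetable of length at most $h$. We have shown that the average of $U_r$ is at most $\xi N$.

**Comparison with fresh jobs.** Let $\bar U(d)$ be the expectation of the same deletion number for a random block with profile $d$. Divide the indices $r$ into sections of $Q$ consecutive values. On one section, the number of possible skeletons $y$ is at most
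$$(M+1)^N(K/\xi+1)^{NQ/K}\le(M+1)^Ne^{\xi^2NQ}.$$

For a fixed skeleton the segments are disjoint and use at most $Qh\le\sqrt M$ positions of each job. Their law therefore has density at most $e^N$ with respect to independent uniform machines. Under the latter law there are $NQ$ independent segments, and each affects $\sum_rU_r$ by at most 1. McDiarmid's inequality gives
$$\mathbb P\Bigl[\sum_rU_r\le\sum_r\bar U(d^r)-\xi NQ\Bigr]\le e^Ne^{-2\xi^2NQ}.$$
Since $Q\ge\log^2M$, whp this event occurs for no skeleton at any of the $\nu$ scales. This is the only property of $I$ we use. It implies that the average of $\bar U(d^r)$ is at most $2\xi N$.

Replace by zero each profile with $\bar U(d^r)>\sqrt\xi N$. These form at most a $2\sqrt\xi$ fraction. Now choose $r$ uniformly, permute the entries of $d^r$ uniformly within each group, and set ungrouped entries to zero.

For the resulting round, $\mathbb Ed_k\ge(v_k-7\xi-2\sqrt\xi)h$. By symmetry within groups, each row is rejected with probability at most $2\xi/\eta$. By McDiarmid's inequality, more than $2\sqrt\xi N$ rows are rejected with probability $e^{-\Omega(M)}$. So (A.1) holds for small $\xi$.

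**Crowded machines.** Call a machine *crowded* in a round if rejected rows have more than $\beta h$ operations on it. Put $n_1=\lceil3N/(\beta h)\rceil$.

Given the profile, a fixed set of at most $\zeta N$ rows has on average at most $\beta hn_1/(2e)$ operations on $n_1$ fixed machines. It has $\beta hn_1$ or more with probability at most $2^{-\beta hn_1}\le 2^{-3N}$. There are at most $2^NM^{n_1}=2^{N+o(N)}$ choices of the two sets. So fewer than $n_1$ machines are crowded, except with probability $e^{-\Omega(M)}$. By symmetry, a given machine is crowded with probability $O_*(1/h)$.

**Removing the rejections.** Give each job an infinite row of independent operations. A *period* consists of $q$ independent rounds followed by a flush. In each round, a job supplies its next $d_k$ operations and runs them if they are not rejected. After a rejection it waits, and independent dummy rows take its place in the remaining rounds of the period. The flush runs the rejected real segments, of which each job has at most one.

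Run $\lceil L/(qh)\rceil$ periods. With probability $1-O(M^{-3})$, (F3) holds, no machine has more than $2Ah$ operations in a round, and no machine is crowded in $j_0$ rounds of one period. The last claim uses $h^{-j_0}\le M^{-10}$. Each flush then has at most $h$ operations per job and at most $q\beta h+2Ahj_0$ per machine, so it takes time $O(\beta qh)$. The total time is $(1+O(\beta))L$.

The advances of job $k$ in different periods are independent and lie in $[0,qh]$. Each has mean at least
$$q(v_k-\zeta)h-q\zeta\cdot qh\ge(v_k-\beta)qh.$$
There are $\Omega(M^{\gamma/2})$ periods. By Hoeffding's inequality, with probability $1-O(M^{-3})$ every job advances at least $(v_k-2\beta)L$. Now (F4) completes the proof. ∎

### A.2 Proof of Proposition 2

We first treat new jobs whose routes are independent of the timetable.

**Lemma 3.** *For all $\delta\in(0,1)$ and $C>0$ there is $\kappa>0$ such that the following holds for large $M$ and $t\ge\log M$. Fix a timetable of length at most $t$ for some old jobs. Fix at most $\kappa M$ new jobs, with start times in $[0,t]$ that respect the jobs. All durations are fixed and lie in $[1,P]$. Suppose the machines of the new operations are random, and any $s$ of them take prescribed values with probability at most $(e/M)^s$. Then, with probability at least $1-e^{-Ct}$, delaying each operation by at most $\delta t$ yields a timetable for all the jobs.*

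*Proof.* Order each machine by the given start times, breaking ties in a fixed way. Draw an arc from each operation to the next one in its job and to the next one on its machine. Delay the operations as little as these arcs require. The delay of an operation is then at most the largest total overlap along a path ending there.

Call a machine arc an *entry* if its head is new, and an *exit* if its tail is new and its head is old. Only entries and exits carry overlap, at most $P$ each. A path has at most one more exit than it has entries. So it suffices to exclude paths with exactly $s=\lfloor\delta t/(3P)\rfloor$ entries.

All other arcs increase the given start time by at least 1, so such a path has at most $t+2s+1$ arcs. Describe it by the following data:

1. its first operation;
2. the type of each arc (job arc, machine arc to an old operation, or entry);
3. for the head of each entry, its job and the integer part of its start time;
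4. the machines of the $s'\le s+1$ new operations that are left, but not entered, by a machine arc.

These data determine the path, because a job starts at most one operation per unit interval and the old timetable is fixed. They also prescribe the machines of $s+s'$ distinct new operations.

The integer parts form a nondecreasing sequence, so they have $e^{O(t)}$ possibilities. As $t\ge\log M$, items 1–3 have $e^{O(t)}(\kappa M)^s$ possibilities, and item 4 has $M^{s'}$. Each description is realized with probability at most $(e/M)^{s+s'}$. The expected number of paths is therefore at most $e^{O(t)}\kappa^s$, which is below $e^{-Ct}$ for small $\kappa$. ∎

The hypothesis holds for independent uniform machines. It also holds for random routes, because $M(M-1)\cdots(M-s+1)\ge(M/e)^s$.

To prove Proposition 2, we reduce the possible $\sigma$ to $e^{O_*(M)}$ representatives. Let $B$ be the set of deleted jobs. Divide time into $H=\lfloor C/\delta\rfloor+1$ *slabs* of length $\delta M$. Put
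$$\xi=\delta/H,\qquad K=\lceil2H/\xi\rceil,\qquad \eta=\min\{\xi/H,\ 1/(2K^2)\}.$$
Divide each job into *cells* of $\lceil\eta M\rceil$ positions, the last possibly shorter. By Chernoff's bound, whp every two machines share a cell in at most $3\eta N$ jobs.

A cell is *mixed* if $\sigma$ starts its operations in more than one slab. Each job has at most $H$ mixed cells. A machine is *critical* if more than $\xi N$ of its operations lie in mixed cells.

There are fewer than $K$ critical machines. Otherwise $K$ of them would have more than $2HN$ operations in at most $HN$ cells. More than $HN$ pairs of these operations would then share a cell, whereas the number of such pairs is at most $\binom K2 3\eta N<N$.

The *record* of $\sigma$ lists $B$, the unmixed cells and their slabs, and the critical machines. It also lists the slab of each operation on a critical machine whose job is outside $B$. There are at most $e^{C'M}$ records, with $C'$ independent of $\kappa$.

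For each record, choose if possible a representative $\sigma'$ that satisfies the hypotheses of the proposition with the same $B$ and agrees with the recorded slabs. These requirements do not involve the routes of the jobs in $B$. So we can choose $\sigma'$ as a function of the durations and the other routes alone. For small $\kappa\le\xi$, Lemma 3 and a union bound show that whp every representative becomes a timetable $S'$ after delays of at most $\xi M$.

Call an operation *misplaced* if $\sigma$ and its representative put it in different slabs. Misplaced operations lie in mixed cells, and those on critical machines belong to $B$. Hence each job and each machine has $O(\xi M)$ of them. Among a job's operations in one slab of $\sigma$, the misplaced ones form a prefix and a suffix.

Process the slabs of $\sigma$ in order. In each, flush the misplaced prefixes, run the correctly placed operations as in $S'$, and flush the misplaced suffixes. Each slab fits in a window of common length $\delta M+O(\xi M)$. Every start time is then within $\delta M+O(H\xi M)=O(\delta M)$ of $\sigma$. ∎

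### A.3 Proof of Proposition 3

There are up to $M^{bN}$ plans, so we need a very small failure probability for each. Unlikely events concerning a single machine or job cannot be excluded at this level. The procedure below is designed to tolerate them.

Fix a plan satisfying (P2), a condition that does not depend on $I$, and fix its good profiles. Every segment has at most $D=\lceil(1+\delta)L/\mu\rceil$ operations. Divide the frames into $n_e=O(C/\delta)$ consecutive *epochs*, in each of which a job has at most $\delta M$ operations.

We treat one epoch by a procedure that draws its operations as they are needed. The rest of $I$ is drawn afterward from its conditional law. Our conclusion is an existence statement about $I$, so we may use a different procedure for each plan and epoch.

**An enlarged profile.** Consider a frame with good profile $d$. Lower the entries above $D$ to $D$, and set those of the exceptional jobs to $D$. Add $\lceil M^{0.9}\rceil$ dummy rows of each length $0,\ldots,D$. Then lengthen every row by $\lceil4\delta L\rceil$. Call the result $d^+$. Its entries are at most $2L$, and each value in it occurs at least $M^{0.9}$ times.

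Before the lengthening, whp every exceptional or dummy row has total duration at most $(1+2\delta)L$. There are at most $2\kappa M$ such rows. Insert them by Lemma 3, which determines $\kappa$ independently of $b$, $R$ and $\gamma$. By (F4), the random block with profile $d^+$ has a timetable of length at most $L'=(1+O(\delta))L$ with probability at least $1/2$. We take $L'\ge(1+2\delta)L+P$.

In such a block, *reject* a uniformly chosen smallest set of rows whose deletion leaves a timetable of length at most $L'$. The size of this set changes by at most 1 when one row changes, and it is zero with probability at least $1/2$. By McDiarmid's inequality its mean is $O(\sqrt M)$, and it exceeds $M^{0.6}$ with probability $\exp(-\Omega(M^{0.2}))$.

**The procedure for a frame.** Number the segments of the frame $1,\ldots,R$. Initially all jobs are *free* and no machine is *reserved*. We run $R+W$ steps, where $W\le\delta R$ is specified below. Each step has five parts.

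1. Draw a fresh block with profile $d^+$, together with its rejected set.
2. In a fixed order, each free job with segments remaining *presents* its next segment. It obtains the operations by reading its row and skipping machines already drawn for it in this epoch. If the row *runs out*, it continues with fresh draws.
3. An operation drawn on a currently reserved machine is *special*. A presented segment is *diverted* if it has a special operation, or if its row is rejected or runs out. Its job is then no longer free.
4. For time $L'$, the presented segments that were not diverted run according to the block's timetable. Meanwhile each machine reserved before this step serves its queue of special operations.
5. Every $w=\lceil1/\delta\rceil$ steps there is a flush. Each diverted job that is not in a queue runs up to its next special operation and joins that machine's queue. If no special operation remains, it finishes its segment and becomes free.

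A machine becomes reserved as soon as $3L$ operations have been drawn on it in one step. It also becomes reserved at the end of any step in which a newly diverted segment contains it. Reservations last for the rest of the frame.

An *incident* of a job is a rejection of its presented row, a run-out, or a special operation. Number a job's incidents within the frame in order of occurrence, putting rejections and run-outs first within a segment. This number is the incident's *rank*. Each queue is served in increasing order of rank, until the next operation does not fit in the step.

The sampling in part 2 gives the correct law for random routes. Each draw is skipped with probability at most $\delta$, so, given the past, rows run out independently and with probability $e^{-\Omega(L)}$ each. Part 4 is feasible because a segment that is not diverted is a subsequence of an unrejected row and avoids the machines serving queues.

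On each machine, the non-special operations of diverted segments all come from a single step, so there are at most $3L$ of them. Each flush therefore takes time $O(L)$, and the frame takes time $(1+O(\delta))RL$.

A step *fails* if more than $M^{0.6}$ rows are rejected or more than $M^{0.6}$ run out. We *abandon* the frame if a step fails, or as soon as more than $M^{0.7}$ machines are reserved.

**Claim 1.** *Assume (P1). There are constants $0=W_0<W_1<\cdots$, depending only on $\delta$, with the following property. In a frame that is not abandoned and has $W\ge W_i$, every job with at most $i$ incidents finishes.*

*Proof.* Say that a special operation is *cleared* at the first flush after it is served. Any other incident is cleared at the first flush after its segment is presented. We show, by induction on $i$ and for all jobs at once, that an incident of rank $i$ in segment $r$ is cleared by the end of step $r+W_i$. The claim follows, since a free job presents one segment per step.

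Put $V=W_{i-1}+w$. By induction, a rejection or run-out of rank $i$ in segment $r$ is cleared by step $r+V$. Likewise, a special operation of rank at most $i$ in segment $r$ joins its queue at the end of a step in $[r,r+V]$.

Fix a machine. Call a step *saturated* if some operation of rank at most $i$ that was queued at its start remains unserved. In such a step, the machine does at least $L'-P\ge(1+2\delta)L$ work on operations of rank at most $i$.

Suppose steps $s+1,\ldots,s+n$ are saturated and step $s$ is not. The operations served in them joined the queue at the ends of steps $s,\ldots,s+n-1$. They therefore come from at most $n+V$ segment indices. By (P1),
$$(1+2\delta)n\le(1+\delta)(n+V),$$
so $n\le2V/\delta$. Hence $W_i=V+\lceil2V/\delta\rceil+1+w$ suffices. ∎

For a constant $n_0$ chosen in Claim 3, put
$$W=W_{3n_0},\qquad R=\lceil W/\delta\rceil,\qquad \gamma=1/(100R).$$

**Claim 2.** *Under (P1), a frame is abandoned only if a step fails.*

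*Proof.* Let $y_s$ be the number of jobs with an incident by the end of step $s$. In step $s+1$, the other jobs present segment $s+1$, if any remains. By (P1), they put at most $2L$ operations on each machine. So at most $2y_s$ machines reach $3L$ operations in that step. Earlier diverted segments contain at most $2RLy_s$ machines. As there are at most $2R$ steps, at most $6RLy_s$ machines are reserved while step $s+1$ is drawn.

By (P1), each machine has at most $2RL$ operations in the frame. If no step fails, then
$$y_{s+1}\le13R^2L^2y_s+2M^{0.6},\qquad y_0=0.$$
The number of reserved machines is therefore always $O_*(L^{4R+1}M^{0.6})$, which is less than $M^{0.7}$. ∎

Given the past, a frame contains a failing step with probability $\exp(-\Omega(M^{0.2}))$. The probability that more than $M^{0.9}$ frames do so is thus $\exp(-\Omega(M^{1.1}))$.

**Claim 3.** *For every $\kappa'>0$ there is $n_0$, depending only on $\kappa'$, $b$, $n_e$ and $A$, such that the following holds with probability at least $1-M^{-(b+1)N}$. At most $\kappa'M/n_e$ jobs have more than $3n_0$ incidents in some frame of the epoch that is not abandoned.*

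*Proof.* Prescribe $n$ distinct incidents of one kind, specifying special operations by job and position, and the other kinds by job and step. We claim that they all occur, in frames that are not abandoned, with probability at most $M^{-n/4}$.

- For special operations, reveal the real operations one at a time. Before abandonment, each lands on a reserved machine with conditional probability at most $M^{0.7}/((1-\delta)M)$.
- For run-outs, use their conditional independence.
- For rejections, condition on the earlier steps. The law of the rejected set is invariant under permutations of rows of equal length. So the probability that $n'$ given rows are rejected and the step does not fail is at most $(M^{0.6}/M^{0.9})^{n'}$.

If the conclusion fails, then $z=\lceil\kappa'M/(3n_e)\rceil$ jobs each have $n_0$ incidents of one common kind within a frame. For each job there are at most $M$ choices of frame and at most $(2RL)^{n_0}\le M^{n_0/8}$ choices of incidents. The probability is at most
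$$3\cdot2^N M^{-z(n_0/8-1)},$$
which is below $M^{-(b+1)N}$ for large $n_0$. ∎

**Assembling the timetable.** Take a union bound over all plans and epochs. Whp, for every plan satisfying (P1) and (P2), there is a set $B$ of at most $\kappa'M$ jobs with the following property. After deleting $B$, all but a $\delta+o(1)$ fraction of the frames have timetables of length $(1+O(\delta))RL$.

By (P1), each remaining frame can be flushed in time $O(RL)$. Concatenate the frames, padding each to length at least $RL$. Every operation outside $B$ then starts within $O(\delta CM)$ of its planned time.

For jobs in $B$, start each operation at its planned time or when its job predecessor ends, whichever is later. By (F1) and the definition of a trajectory, the delay is $O(\delta M)$. All start times are now $O(CM)$. Choose $\kappa'$ from Proposition 2 for this time range, a choice that depends on neither $n_0$ nor $R$. Proposition 2 then gives the required timetable. ∎
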